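# A Short Stability Proof for Fault-tolerant Model Predictive Control of Spacecraft

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spacecraft with stuck thrusters may still follow a reference by spinning on a small circle and steering its center. Stöckner, Roque, Charitidou and Dimarogonas designed a Model Predictive Control scheme on this principle. This article gives a short, self-contained proof of their guarantees, for the same controller and under their assumptions and design conditions. It rests on one inequality between two dynamic programming operators and on one deadbeat step. For the discrete-time model and any feasible initial state, we obtain recursive feasibility and stability, and we improve asymptotic convergence to exponential convergence. If, as they assume, the true center stays within a distance $\beta$ of the modeled one, the asymptotic tracking error is at most $\beta$ plus the radius of the circle.

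## I. Introduction

Thruster failures can leave a spacecraft underactuated and subject to a force that it cannot cancel. Attitude control with few actuators has been studied at least since [2]. In [3], Model Predictive Control (MPC) is used to recover both position and attitude after a failure. In [4], a damaged quadcopter is kept under control by letting it spin. Motion planning that anticipates thruster failures is considered in [5].

The closest work is [1], whose controller and theorems are our subject. There, the uncancelled force holds the spacecraft on a small orbit, and a nonlinear MPC steers the orbit center. Its terminal ingredients come from a second, linear, explicit MPC (eMPC). The analysis uses four lemmas and a proposition. It invokes feasibility and stability of the eMPC, evaluates two infinite series, bounds them by class-$\mathcal K_\infty$ functions, and estimates the infinite-horizon cost of a terminal controller. It then applies a general stability theorem from [6]. We know of no other proof.

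In this work, we compare the two optimization problems directly, without following the trajectories of the terminal controller. There are two steps.

1. The dynamic programming operator of the nonlinear problem is dominated by that of the linear problem, once the angular part of the terminal cost is added. This gives recursive feasibility and cost decrease in a single inequality.
2. A small angular velocity error can be removed in one sampling period, after which the angular part of the terminal cost is zero. This replaces the class-$\mathcal K_\infty$ bounds and gives an exponential rate.

No result of [1] and no external stability theorem is used. As in [1], stability concerns the discrete-time model started at a feasible state, and continuous time is reached through an assumed bound on the discretization error. We also state three conditions that [1] uses without listing them in its theorems: zero reference torque, the inclusion that sizes the terminal set, and the choice of the eMPC input weight.

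Monotonicity of dynamic programming operators is a classical tool [7], [8]. Its use in MPC with extended-valued costs appears in [9], [10], and the passage from quadratic bounds to exponential decay is standard [11]. The linearizing input, the three-term estimate of its cost and the final triangle inequality come from [1]. Our contribution is the reduction of the analysis to the two steps above.

*Notation:* We write $(x,y)$ for stacked vectors, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_Q^2=x^TQx$. The symbol $\oplus$ is the Minkowski sum, and $w^\alpha$ is the monomial with multi-index $\alpha$. Costs take values in $[0,\infty]$, an infeasible problem has value $\infty$, and inequalities between functions are pointwise.

## II. Background

The spacecraft is a rigid body with mass $m$ and diagonal inertia matrix $J\succ0$:

$$
\dot p_r=v_r,\qquad \dot v_r=m^{-1}R^Tf_r,\qquad \dot q=\tfrac12\Omega(\omega)q,\qquad \dot\omega=J^{-1}(\tau-\omega\times J\omega). \tag{1}
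$$

Here $p_r$ and $v_r$ are the position and velocity, $q$ is the attitude quaternion, and $\omega$ is the body angular velocity. The matrix $\Omega(\omega)$ is skew-symmetric, and $R=R(q)\in SO(3)$ satisfies $\frac{d}{dt}R^Tx=R^T(\omega\times x)$ for fixed $x$. After the failures, the input $u_r=(f_r,\tau)$ is confined to a known compact convex polytope $\mathcal U_r\subset\mathbb R^6$.

**Assumption 1.** With suitably labeled principal axes, $u_v=(0,\bar f,0,0,0,0)$ lies in the interior of $\mathcal U_r$ for some $\bar f>0$.

Put $\mathcal U=\mathcal U_r-u_v$. Let $\delta>0$ be the sampling period and $t_k=k\delta$.

**Assumption 2.** The reference position and velocity are $\chi(t)=\chi_k\in\mathbb R^6$ on $[t_k,t_{k+1})$. They are generated by known inputs $u_{\rm ref}^k$ in a ball $\mathcal U_\chi\subset\mathcal U$ centered at the origin.

**Problem 1.** Given $r_s>0$, find inputs in $\mathcal U_r$ for which $\limsup_{t\to\infty}\|p_r(t)-\chi_{[1:3]}(t)\|\le r_s$, where $\chi_{[1:3]}$ is the reference position.

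## III. Control Design

This section recalls the model and the controller of [1].

### A. Orbit Dynamics

Choose $r>0$ and $\omega_d$ with $\bar f=m\omega_d^2r$, and set $r_\diamond=(0,r,0)$ and $\omega^\circ=(0,0,\omega_d)$. The orbit center is

$$
c=p_r+R^Tr_\diamond. \tag{2}
$$

Let $v=\dot c$, $w=\omega-\omega^\circ$, $u_o=u_r-u_v$ and $\tilde R=\operatorname{diag}(R,I_3)$. Differentiating (2) twice gives

$$
(\dot v,\dot\omega)=\tilde R^T\big(f(w)+Mu_o\big), \tag{3}
$$

where the matrix $M$ and the drift $f$ are defined by

$$
\begin{aligned}
M(f_r,\tau)&=\big(m^{-1}f_r+(J^{-1}\tau)\times r_\diamond,\ J^{-1}\tau\big),\\
f(w)&=\big(\omega\times(\omega\times r_\diamond),\,0\big)+M\big(u_v-(0,\omega\times J\omega)\big).
\end{aligned}
$$

The matrix $M$ is block triangular and invertible. The map $f$ is polynomial, and $f(0)=0$ because $\omega^\circ\times J\omega^\circ=0$ and $\bar f=m\omega_d^2r$.

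The discrete-time model is the Euler discretization of the equations for $(c,v,q,\omega)$. Its steps do not decrease $\|q\|$, and $R$ is evaluated at $q/\|q\|$. Let

$$
A=\begin{bmatrix}I_3&\delta I_3\\0&I_3\end{bmatrix},\qquad B=\begin{bmatrix}0\\\delta I_3\end{bmatrix}.
$$

**Assumption 3.** The reference follows the discrete-time model at the constant angular velocity $\omega^\circ$. That is, $u_{\rm ref}^k=(f_{\rm ref}^k,0)$ and $\chi_{k+1}=A\chi_k+m^{-1}Bf_{\rm ref}^k$.

Zero reference torque is implicit in [1], since its error equation (10a) agrees with its model (9) only in that case.

Define the error $e=(z,w)$, where $z=(c,v)-\chi_k$, and write $u_o=u+\tilde Ru_{\rm ref}^k$. Since $\tilde R^TM\tilde Ru_{\rm ref}^k=(m^{-1}f_{\rm ref}^k,0)$, the error dynamics are

$$
\begin{gathered}
z^+=Az+Ba,\qquad w^+=w+\delta b,\qquad (a,b)=\tilde R^T\big(f(w)+Mu\big),\\
q^+=q+\tfrac{\delta}{2}\Omega(\omega^\circ+w)q,\qquad k^+=k+1.
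\end{gathered} \tag{4}
$$

We abbreviate (4) as $\xi^+=\Phi(\xi,u)$, with $\xi=(k,q,e)$. The admissible inputs form the set $\mathcal U(\xi)=\mathcal U-\tilde Ru_{\rm ref}^k$.

**Assumption 4.** There is $\beta>0$ such that, under the applied inputs, the center $c(t)$ of the spacecraft and the center $c_k$ of the discrete-time model satisfy $\|c(t)-c_k\|\le\beta$ for all $k$ and all $t\in[t_k,t_{k+1})$.

### B. Model Predictive Control

Fix $N\ge1$ and $Q_e,Q_u\succ0$, and let $\ell(e,u)=\|e\|_{Q_e}^2+\|u\|_{Q_u}^2$. At the state $\xi_k$ of (4), the controller solves

$$
\begin{aligned}
\min_{\bar u_0,\dots,\bar u_{N-1}}\quad&\sum_{s=0}^{N-1}\ell(\bar e_s,\bar u_s)+l_{\mathcal T}(\bar e_N)\\
\text{s.t.}\quad&\bar\xi_0=\xi_k,\quad \bar\xi_{s+1}=\Phi(\bar\xi_s,\bar u_s),\quad \bar u_s\in\mathcal U(\bar\xi_s),\quad \bar e_N\in\mathcal T.
\end{aligned} \tag{5}
$$

Let $u_k$ be the first input of any minimizer. The control law is $\mu_k^{\rm MPC}=u_k+\tilde Ru_{\rm ref}^k$, and the closed loop is $\xi_{k+1}=\Phi(\xi_k,u_k)$.

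## IV. Theoretical Analysis

Sections IV-A to IV-C specify the terminal set $\mathcal T$ and terminal cost $l_{\mathcal T}$ of [1] and state two lemmas. The theorems follow in Sec. IV-D, and all proofs are in Sec. VI.

### A. Terminal controller

Any prescribed accelerations $(a,b)$ in (4) are produced by the input

$$
\sigma(\xi;a,b)=M^{-1}\big((Ra,b)-f(w)\big). \tag{6}
$$

Fix $K=\operatorname{diag}(\kappa_1,\kappa_2,\kappa_3)$ with $0<\kappa_i<1/\delta$. The choice $b=-Kw$ gives $w^+=\Gamma w$, where $\Gamma=I_3-\delta K$.

For the translational error, let $\hat\ell(z,a)=\|z\|_{\hat Q_e}^2+\|a\|_{\hat Q_u}^2$ with $\hat Q_e,\hat Q_u\succ0$, and let $\hat{\mathcal U}\subset\mathbb R^3$ be a compact polyhedron. The eMPC has the value function

$$
\begin{aligned}
\hat V(z)=\min_{a_0,\dots,a_{\hat N-1}\in\hat{\mathcal U}}\quad&\sum_{s=0}^{\hat N-1}\hat\ell(z_s,a_s)+\|z_{\hat N}\|_{\hat P}^2\\
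\text{s.t.}\quad&z_0=z,\quad z_{s+1}=Az_s+Ba_s,\quad z_{\hat N}\in\hat{\mathcal X}.
\end{aligned} \tag{7}
$$

Its own terminal ingredients are the usual linear-quadratic ones [11, Sec. 2.5.4]. Thus $\hat P\succ0$, the set $\hat{\mathcal X}$ is a closed neighborhood of the origin, and a gain $L$ satisfies, for all $z\in\hat{\mathcal X}$,

$$
Lz\in\hat{\mathcal U},\qquad (A+BL)z\in\hat{\mathcal X},\qquad \hat\ell(z,Lz)+\|(A+BL)z\|_{\hat P}^2\le\|z\|_{\hat P}^2. \tag{8}
$$

The terminal controller of [1] corresponds to (6) with $b=-Kw$ and with $a$ the first optimal input of (7). We will leave $a$ free.

### B. Terminal set

The terminal set is $\mathcal T=\{z:\hat V(z)<\infty\}\times\mathcal E$, where $\mathcal E=\{w:|w_i|\le e_{\max,i},\ i=1,2,3\}$ and $e_{\max,i}>0$. Let $\check{\mathcal U}\supseteq\hat{\mathcal U}$ and $\mathcal U_{\rm fl}\supseteq f(\mathcal E)$ be balls centered at the origin. The sets are sized so that

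$$
\big(\check{\mathcal U}\times(-K\mathcal E)\big)\oplus\mathcal U_{\rm fl}\oplus M\mathcal U_\chi\subseteq M\mathcal U. \tag{9}
$$

This is the design condition stated just before Eq. (21) of [1]. The program (22) there is meant to maximize a volume subject to it. Its printed constraints are not consistently scaled (they use squared radii as radii, for example), so we work with the inclusion itself. Any parameters satisfying (9) are allowed.

**Lemma 1.** *Let Asm. 2 and (9) hold. If $w\in\mathcal E$, $a\in\hat{\mathcal U}$ and $b\in-K\mathcal E$, then $\sigma(\xi;a,b)\in\mathcal U(\xi)$.*

### C. Terminal cost

Let $\bar Q=M^{-T}Q_uM^{-1}$, and let $\bar Q_{11}$ be its upper left $3\times3$ block.

**Assumption 5.** The weights satisfy $Q_e=\operatorname{diag}(\hat Q_e,Q_\omega)$ and $\hat Q_u\succeq R^T\bar Q_{11}R$ for all $R\in SO(3)$.

The first condition is Asm. 5 of [1]. The second is the choice of $\hat Q_u$ made in the proof of Proposition 1 there. It holds, for instance, with $\hat Q_u=\|\bar Q\|I_3$.

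Put $g(w)=-f(w)-(0,Kw)$, and expand the polynomial $\|\bar Qg(w)\|^2$ as $\sum_\alpha\rho_\alpha w^\alpha$. With $\hat\mu_{\max}=\max_{a\in\hat{\mathcal U}}\|a\|$, define

$$
\Lambda(w)=2\|\bar Q\|\,\|f(w)\|^2+2\hat\mu_{\max}\sum_\alpha|\rho_\alpha w^\alpha|^{1/2}+\Big(\|w\|_{Q_\omega}^2+2\|\bar Q\|\,\|Kw\|^2\Big). \tag{10}
$$

The terminal cost is

$$
l_{\mathcal T}(e)=\hat V(z)+\Theta(w),\qquad \Theta(w)=\sum_{j=0}^\infty\Lambda(\Gamma^jw)\quad(w\in\mathcal E). \tag{11}
$$

The three terms of (10) sum to the functions $\Theta_1,\Theta_2,\Theta_3$ of [1], so (11) is the cost in Eq. (24) there.

Since $f(0)=g(0)=0$, every monomial in (10) has degree at least two, and $\Lambda(w)=O(\|w\|)$ on $\mathcal E$. Also $\Gamma\mathcal E\subseteq\mathcal E$ and $\|\Gamma\|<1$, so the series converges uniformly on $\mathcal E$. Hence $\Theta$ is continuous and nonnegative there, with

$$
\Theta(0)=0,\qquad \Theta(w)=\Lambda(w)+\Theta(\Gamma w). \tag{12}
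$$

We set $\Theta=\infty$ outside $\mathcal E$. Then $l_{\mathcal T}$ is finite exactly on $\mathcal T$, so it also encodes the terminal constraint.

The dynamic programming operators of (5) and (7) are

$$
(\mathcal DV)(\xi)=\inf_{u\in\mathcal U(\xi)}\big[\ell(e,u)+V(\Phi(\xi,u))\big],\qquad
(\hat{\mathcal D}W)(z)=\inf_{a\in\hat{\mathcal U}}\big[\hat\ell(z,a)+W(Az+Ba)\big].
$$

Both preserve pointwise inequalities. Writing $W+\Theta$ for the function $\xi\mapsto W(z)+\Theta(w)$, we can compare them as follows.

**Lemma 2.** *Let Asms. 1–3 and 5 and condition (9) hold. Then every $W:\mathbb R^6\to[0,\infty]$ satisfies*

$$
\mathcal D(W+\Theta)\le\hat{\mathcal D}W+\Theta. \tag{13}
$$

### D. Recursive Feasibility and Stability Analysis

The next two results are Theorems 1 and 2 of [1], with a rate added. Let $\lambda>0$ be the smallest eigenvalue of $Q_e$.

**Theorem 1.** *Let Asms. 1–3 and 5 and the design conditions (8), (9) hold. There are constants $\varepsilon>0$ and $C>\lambda$, independent of the initial state, with the following properties.*

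*(i) If (5) is feasible at $k=0$, with optimal value $V^*$, then it has a minimizer at every $k$, and the closed loop of (4) satisfies*

$$
\|e_k\|^2\le\frac{\gamma}{\lambda}\Big(1-\frac{\lambda}{\gamma}\Big)^k\|e_0\|^2,\qquad \gamma=\max\{C,\ V^*/\varepsilon^2\}. \tag{14}
$$

*(ii) If $\|e_0\|\le\varepsilon$, then (5) is feasible at $k=0$ and $\gamma=C$.*

*In particular, $e=0$ is asymptotically stable and attracts every feasible initial state.*

**Theorem 2.** *Let Asms. 1–5 and the design conditions (8), (9) hold, and let (5) be feasible at $k=0$. Apply $u_r(t)=u_v+\mu_k^{\rm MPC}$ to (1) on $[t_k,t_{k+1})$. Then $u_r(t)\in\mathcal U_r$ and, with $e_k$ as in Theorem 1,*

$$
\|p_r(t)-\chi_{[1:3]}(t)\|\le r+\beta+\|e_k\|,\qquad t\in[t_k,t_{k+1}). \tag{15}
$$

*Consequently, this input solves Problem 1 for every $r_s\ge r+\beta$.*

## V. Conclusions and Future Work

Under the assumptions and design conditions of [1], its guarantees follow from one operator inequality and one deadbeat step. The same argument shows that the discrete-time error decays exponentially. The controller is unchanged, so we refer to [1] for numerical results. Assumption 4 remains a hypothesis here, as it is there. Replacing it by a robustness analysis of the sampled loop with measured states is a natural next step.

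## VI. Appendix: Proofs

*Proof of Lemma 1.* By (6),

$$
M\big(\sigma(\xi;a,b)+\tilde Ru_{\rm ref}^k\big)=(Ra,b)-f(w)+M\tilde Ru_{\rm ref}^k.
$$

Balls centered at the origin are invariant under orthogonal maps, so $Ra\in\check{\mathcal U}$, $-f(w)\in\mathcal U_{\rm fl}$ and $\tilde Ru_{\rm ref}^k\in\mathcal U_\chi$. By (9), the right-hand side lies in $M\mathcal U$. ∎

*Proof of Lemma 2.* If $w\notin\mathcal E$, the right-hand side of (13) is infinite. Otherwise, take any $a\in\hat{\mathcal U}$. The input $u=\sigma(\xi;a,-Kw)$ is admissible by Lemma 1 and leads to the error $(Az+Ba,\Gamma w)$. With $y=(Ra,0)$ we have $Mu=y+g(w)$, so Asm. 5 gives

$$
\begin{aligned}
\|u\|_{Q_u}^2&=y^T\bar Qy+2y^T\bar Qg(w)+g(w)^T\bar Qg(w)\\
&\le\|a\|_{\hat Q_u}^2+2\hat\mu_{\max}\|\bar Qg(w)\|+2\|\bar Q\|\big(\|f(w)\|^2+\|Kw\|^2\big).
\end{aligned}
$$

The square root is subadditive, so $\|\bar Qg(w)\|\le\sum_\alpha|\rho_\alpha w^\alpha|^{1/2}$. Adding the state cost yields $\ell(e,u)\le\hat\ell(z,a)+\Lambda(w)$. Therefore

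$$
\big(\mathcal D(W+\Theta)\big)(\xi)\le\hat\ell(z,a)+W(Az+Ba)+\Lambda(w)+\Theta(\Gamma w).
$$

The last two terms sum to $\Theta(w)$ by (12). Taking the infimum over $a$ proves (13). ∎

*Proof of Theorem 1.* Let $\hat V_0(z)=\|z\|_{\hat P}^2$ on $\hat{\mathcal X}$ and $\hat V_0=\infty$ elsewhere. Minimizing over one input at a time shows that $\hat V=\hat{\mathcal D}^{\hat N}\hat V_0$, and that $V_n:=\mathcal D^nl_{\mathcal T}$ is the value of (5) with horizon $n$. Finite values are attained: written jointly in the inputs of (5) and (7), the problem minimizes a continuous function over a compact set.

*Step 1: decrease.* Condition (8) gives $\hat{\mathcal D}\hat V_0\le\hat V_0$. Applying $\hat{\mathcal D}$ repeatedly, we obtain $\hat{\mathcal D}\hat V\le\hat V\le\hat V_0$. Lemma 2 then gives

$$
V_1=\mathcal D(\hat V+\Theta)\le\hat{\mathcal D}\hat V+\Theta\le\hat V+\Theta=V_0.
$$

Applying $\mathcal D$ repeatedly, we obtain $V_{n+1}\le V_n$ for all $n$. If $V_N(\xi_k)<\infty$, the last $N-1$ inputs of the chosen minimizer are feasible from $\xi_{k+1}$ with horizon $N-1$. Hence

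$$
V_N(\xi_k)\ge\ell(e_k,u_k)+V_{N-1}(\xi_{k+1})\ge\lambda\|e_k\|^2+V_N(\xi_{k+1}). \tag{16}
$$

By induction, $V_N(\xi_k)\le V^*<\infty$ for all $k$, which proves recursive feasibility.

*Step 2: deadbeat bound.* The sets $\hat{\mathcal X}$, $\mathcal E$ and $K\mathcal E$ are neighborhoods of the origin. Choose $\varepsilon>0$ such that $\|e\|\le\varepsilon$ implies $Az\in\hat{\mathcal X}$, $w\in\mathcal E$ and $w/\delta\in K\mathcal E$. For such $e$, take

$$
u=\sigma(\xi;0,-w/\delta)=-M^{-1}\big(f(w)+(0,w/\delta)\big).
$$

This input is admissible by Lemma 1, since $0\in\hat{\mathcal U}$ by (8). It does not depend on $k$ or $q$, and $\|u\|=O(\|w\|)$ because $f$ is a polynomial with $f(0)=0$. It leads to the error $(Az,0)$. Using $\Theta(0)=0$ and $\hat V\le\hat V_0$, we find a constant $C>\lambda$ such that

$$
V_N(\xi)\le V_1(\xi)\le\ell(e,u)+\|Az\|_{\hat P}^2\le C\|e\|^2\qquad\text{whenever }\|e\|\le\varepsilon. \tag{17}
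$$

This proves (ii).

Along the closed loop, $V_N(\xi_k)\le\gamma\|e_k\|^2$. This follows from (17) when $\|e_k\|\le\varepsilon$, and from $V_N(\xi_k)\le V^*$ otherwise. Thus (16) gives $V_N(\xi_{k+1})\le(1-\lambda/\gamma)V_N(\xi_k)$, and

$$
\lambda\|e_k\|^2\le V_N(\xi_k)\le(1-\lambda/\gamma)^k\,\gamma\|e_0\|^2,
$$

which is (14). ∎

*Proof of Theorem 2.* By Theorem 1, $\mu_k^{\rm MPC}$ is defined and lies in $\mathcal U$ for every $k$, so $u_r(t)\in\mathcal U_r$. For $t\in[t_k,t_{k+1})$, Eq. (2) and Asms. 2 and 4 give

$$
\|p_r(t)-\chi_{[1:3]}(t)\|\le\|p_r(t)-c(t)\|+\|c(t)-c_k\|+\|c_k-\chi_{k,[1:3]}\|\le r+\beta+\|e_k\|.
$$

The last term tends to zero by (14). ∎
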